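# Ky Fan's Inequality for Cone-Quasiconcave Maps and Anti-Lattice Orders

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the ordering cones for which the strong form of Fan's inequality holds, up to a constant factor, for all cone-quasiconcave and cone-semicontinuous multifunctions with values in the cone. The domains are compact and convex, and the cone is closed and convex with nonempty interior in a topological vector space. For a pointed cone the answer is that it must have an order bounded base and that the order must be, in a uniform sense, an anti-lattice. In finite dimensions this is just Kadison's anti-lattice property. The factor is estimated from both sides by two invariants of the cone, independently of any dimension. A corresponding form of Sion's minimax theorem characterizes the same cones. The main tool is a new theorem saying that two steps of random convex covering always produce the whole convex hull.

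**Key words:** Fan's inequality, vector-valued multifunctions, cone-quasiconcavity, anti-lattice, minimax theorem.

## 1. Introduction.

Let a space $Y$ be ordered by a closed convex cone $C\ne Y$ with an interior point $e$. The *strong form* of Fan's inequality [4] for a map $f:X\times X\to Y$ is the assertion that if $f(x,x)\le 0$ for all $x$, then some $y^*$ satisfies
$$f(x,y^*)\le 0\quad\text{for all }x\in X. \tag{1.1}$$

Georgiev and Tanaka [5] proved four set-valued versions of Fan's inequality. Two of them are weak, in that they only exclude values in $\operatorname{int}C$, and for one of these $C$-quasiconcavity suffices. The other two [5, Theorems 4.3 and 4.4] extend (1.1), but they require *proper* quasiconcavity, which even affine maps need not have. The other results on (1.1) known to us use this hypothesis or impose a condition directly on the sets where the inequality is violated; see for instance [1]. Minimax inequalities such as those of [15] compare sets of efficient values instead.

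Some restriction is necessary, since $f(x,y)=(x-y,\,y-x)$ on $[0,1]^2$ violates (1.1) for $C=\mathbf R^2_+$. We keep the natural convexity hypothesis and ask how badly (1.1) can fail. If $f\ge -e$, can we achieve $f(x,y^*)\le(\lambda-1)e$ with $\lambda$ depending only on $C$ and $e$? A lower bound is needed to fix the scale of $f$. After adding $e$ and passing to multifunctions, the question concerns the following statement.

> $(\mathrm F_\lambda)$ Let $X$ be a nonempty compact convex set and let $F:X\times X\to 2^C$ be $C$-quasiconcave in its first variable and $C$-lower semicontinuous in its second. If $F(x,x)\subset e-C$ for all $x$, then there is $y^*\in X$ with $F(x,y^*)\subset\lambda e-C$ for all $x$.

We answer it for every such cone. With the scalarizing function $h(z)=\inf\{t:z\le te\}$, also used in [5], put
$$\sigma=\sup\Big\{\sum_{i=1}^N h(c_i):\ N\in\mathbf N,\ c_i\in C,\ \sum_{i=1}^N c_i\le e\Big\},$$
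$$\alpha=\sup\big\{\min\{h(a),h(b)\}:\ a,b\in C,\ \text{every common lower bound of $a$ and $b$ is}\le e\big\}.$$
Our main result (Theorems 4.1–4.3) is that **$(\mathrm F_\lambda)$ holds for some $\lambda$ if and only if $\sigma$ and $\alpha$ are finite.** More precisely, it fails for $\lambda<\max\{\sigma,\alpha\}$, and it holds when $\lambda$ is
$$L=L(C,e):=4\sigma^2\alpha^{2\lceil\log_2(10\sigma)\rceil}. \tag{1.2}$$

For a pointed cone in finite dimensions the condition means that $Y$ is an *anti-lattice* in the sense of Kadison [6]: two elements have an infimum only if they are comparable. Thus no constant exists for $\mathbf R^2_+$, whereas one exists for positive semidefinite matrices. For the cone over a convex polygon, one exists exactly when the polygon has at least five sides.

The number $\sigma$ is known in another context. In finite dimensions it is the storable information of Matsumoto and Kimura [10], who relate it to the Minkowski measure of asymmetry. Anti-lattices are studied in the theory of ordered spaces; see [7]. We are not aware of an earlier connection between either notion and Fan's inequality.

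The difficulty lies in sufficiency. Along a segment, the scalarization of a positive $C$-quasiconcave map drops by at most the factor $\alpha$. Iterating this on a simplex gives a loss that grows with the number of vertices. Theorem 2.2 removes this dependence, with no assumption on the dimension of $Y$.

## 2. Fan's inequality and a two-step convexity theorem.

All vector spaces are real, and compact convex domains lie in Hausdorff topological vector spaces. We use Fan's inequality in the following well-known form.

**Theorem 2.1 (Fan–Browder).** *Let $X$ be nonempty, compact and convex, and let $T(y)\subset X$ for $y\in X$. Suppose that $\{y:x\in T(y)\}$ is open for every $x$ and that $y\notin\operatorname{co}T(y)$ for every $y$. Then $\{y:T(y)=\emptyset\}$ is nonempty and compact.*

**Proof.** Simons' inequality ([12, Theorem 1.2], [5, Theorem 2.2]) states that $\min_y\sup_x f(x,y)\le\sup_x g(x,x)$ if $f\le g$ are real functions, $f$ is lower semicontinuous in $y$, and $g$ is quasiconcave in $x$. Apply it to the indicator functions of the relations $x\in T(y)$ and $x\in\operatorname{co}T(y)$. The set in question is closed by the first assumption. ∎

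**Definition 2.1.** Fix $\varepsilon=1/100$. For subsets $A,B$ of a vector space, write $A\prec B$ if every finite set $A_0\subset A$ has a random subset $V$ such that $\operatorname{co}V\subset B$ always holds and
$$\Pr\{x\notin V\}\le\varepsilon\quad\text{for every }x\in A_0 .$$

This relation does not imply $\operatorname{co}A\subset B$. For example, let $A$ be the vertex set and $B$ the boundary of a simplex with 100 vertices. Our main tool says that a second step is always enough.

**Theorem 2.2.** *If $A\prec B$ and $B\prec D$, then $\operatorname{co}A\subset D$.*

**Proof.** Assume the contrary. After a translation we have $0\notin D$ and $0=\sum_{i=1}^N w_ix_i$, with distinct $x_i\in A$ and weights $w_i>0$.

*Step 1: a random separating functional.* Let $V$ be the random subset of $\{x_1,\dots,x_N\}$ given by $A\prec B$, regarded as a set of indices. Call an index set *admissible* if it is contained in a value of $V$. The points
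$$x_I=\sum_{i\in I}w_ix_i\Big/\sum_{i\in I}w_i\qquad(I\ne\emptyset\text{ admissible})$$
form a nonempty finite subset of $B$. Let $W$ be its random subset given by $B\prec D$. We may assume that $W$ is never empty, since conditioning on this event does not decrease $\Pr\{x_I\in W\}$.

As $0\notin\operatorname{co}W$, there is a linear functional $\ell_W$ on the span of the $x_i$ that is strictly positive on $W$. The random vector $u=(w_i\ell_W(x_i))_{i=1}^N$ takes finitely many values, all nonzero, and satisfies
$$\sum_{i=1}^N u_i=0,\qquad \Pr\Big\{\sum_{i\in I}u_i<0\Big\}\le\varepsilon\quad\text{for every admissible }I. \tag{2.1}$$
The second relation is trivial for $I=\emptyset$.

*Step 2: normalization.* Let $\mathcal Q$ be the compact convex set of positive semidefinite $N\times N$ matrices with diagonal entries at most $1$. The function $Q\mapsto\mathbf E\log\langle Qu,u\rangle$ is upper semicontinuous and is finite at the identity, so it attains a finite maximum at some $Q\in\mathcal Q$. Adding a nonnegative diagonal matrix, we may assume that $Q_{ii}=1$ for all $i$.

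Multiply each value of $u$ by a positive number so that $\langle Qu,u\rangle=1$. This affects neither (2.1) nor the maximality of $Q$. For $Q'\in\mathcal Q$ and $t\in[0,1]$ we then have
$$\mathbf E\log\big(1-t+t\langle Q'u,u\rangle\big)\le0 .$$
Differentiation at $t=0$ gives $\mathbf E\langle Q'u,u\rangle\le1$. Taking for $Q'$ a multiple of the matrix $(\mathbf E\,r_ir_j)$, we obtain
$$\mathbf E\langle u,r\rangle^2\le\max_i\mathbf E\,r_i^2 \tag{2.2}$$
for every square integrable random vector $r$ independent of $u$.

*Step 3: Gaussian rounding.* Let $\gamma$ be a centered Gaussian vector with covariance $Q$, and take $\gamma$, $V$ and $u$ independent. Put $m=\mathbf E|\gamma_i|=\sqrt{2/\pi}$ and
$$I=\{i\in V:\gamma_i>0\},\qquad r_i=2m\mathbf 1_I(i)-m-\gamma_i .$$
Given that $i\in V$, we have $r_i=m\operatorname{sgn}\gamma_i-\gamma_i$ almost surely, with second moment $1-2/\pi$. Given that $i\notin V$, we have $r_i=-m-\gamma_i$, with second moment $1+2/\pi$. Hence (2.2) gives
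$$\mathbf E\langle u,r\rangle^2\le1-\frac2\pi+\frac{4\varepsilon}\pi<0.377. \tag{2.3}$$

On the other hand, $\xi=\langle u,\gamma\rangle$ is a standard normal variable, and by (2.1),
$$\langle u,r\rangle=2m\sum_{i\in I}u_i-\xi .$$
Since $I$ is admissible and independent of $u$, the event $\Omega=\{\sum_{i\in I}u_i<0\}$ has probability at most $\varepsilon$. Outside $\Omega$ we have $\langle u,r\rangle^2\ge\xi_-^2$, where $\xi_-=\max\{-\xi,0\}$. Now $\mathbf E\xi_-^2=1/2$ and $\mathbf E\xi_-^4=3/2$, so the Cauchy–Schwarz inequality yields
$$\mathbf E\langle u,r\rangle^2\ge\mathbf E\xi_-^2-\mathbf E(\xi_-^2\mathbf 1_\Omega)\ge\frac12-\sqrt{\frac{3\varepsilon}2}>0.377 .$$
This contradicts (2.3). ∎

**Remark 2.1.** Step 2 is a change-of-density argument of a familiar kind. The comparison of a Gaussian variable with its sign comes from Rietz's proof of Grothendieck's inequality [11]. Dimension-free consequences of fractional coverings also occur, by another method, in the work of Kalton and Roberts [8].

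## 3. Definitions and auxiliary results.

From now on $Y$ is a topological vector space, $C\ne Y$ is a closed convex cone, $e\in\operatorname{int}C$, and $z\le w$ means $w-z\in C$. The cone need not be pointed. Multifunctions into $Y$ have nonempty values.

The function $h$ is finite, continuous, sublinear and increasing, and $h(z)\le t$ if and only if $z\le te$. Let $S$ be the set of linear functionals that are nonnegative on $C$ and equal to $1$ at $e$. It is convex, and compact under pointwise convergence. By the Hahn–Banach and Krein–Milman theorems,
$$h(z)=\max_{\varphi\in S}\varphi(z)=\max_{\varphi\in\operatorname{ext}S}\varphi(z). \tag{3.1}$$
In particular, $z\le w$ if and only if $\varphi(z)\le\varphi(w)$ for all $\varphi\in\operatorname{ext}S$.

The numbers $\sigma$ and $\alpha$ lie in $[1,\infty]$. Their finiteness does not depend on $e$, because each interior point of $C$ is dominated by a multiple of any other. We put $L=\infty$ if one of them is infinite.

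**Definition 3.1** ([5]). A multifunction $G:X\to2^Y$ on a convex set is *$C$-quasiconcave* if $\{x:G(x)\cap(z+C)\ne\emptyset\}$ is convex for each $z\in Y$. It is *$C$-quasiconvex* if $-G$ is $C$-quasiconcave. It is *$C$-lower semicontinuous* if, whenever an open set $U$ meets $G(x_0)$, the set $U+C$ meets $G(x)$ for all $x$ near $x_0$.

**Definition 3.2** (cf. [9, 13]). We call $G$ *type-(iii)*, respectively *type-(v)*, *naturally quasiconcave* if for all $x_1,x_2\in X$ and $x\in[x_1,x_2]$ there is $s\in[0,1]$ with
$$sG(x_1)+(1-s)G(x_2)\subset G(x)-C,$$
respectively
$$G(x)\subset sG(x_1)+(1-s)G(x_2)+C .$$
Requiring $s\in\{0,1\}$ gives the two kinds of proper quasiconcavity used in [5].

We begin with the meaning of the two invariants. The first lemma is a standard consequence of the Hahn–Banach theorem.

**Lemma 3.1.** *For $\varphi\in\operatorname{ext}S$ and $a,b\in Y$,*
$$\sup\{\varphi(z):z\le a,\ z\le b\}=\min\{\varphi(a),\varphi(b)\}.$$
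*Consequently, all common lower bounds of $a$ and $b$ are $\le te$ if and only if $\min\{\varphi(a),\varphi(b)\}\le t$ for all $\varphi\in\operatorname{ext}S$.*

**Proof.** The supremum $p(a,b)$ is at most the minimum, and $p$ is finite and superlinear on $Y\times Y$. Choose linear functionals $\varphi_1,\varphi_2$ such that $\varphi_1(v)+\varphi_2(w)\ge p(v,w)$ for all $v,w$, with equality at $(a,b)$.

Since $p\ge0$ on $C\times C$, both functionals are nonnegative on $C$. Since $p(z,z)=\varphi(z)$ for all $z$, their sum is $\varphi$. A positive functional vanishing at $e$ is zero, so extremality gives $\varphi_1=s\varphi$ with $s\in[0,1]$. Thus $p(a,b)=s\varphi(a)+(1-s)\varphi(b)$, which proves the formula. The last assertion follows from (3.1). ∎

**Lemma 3.2.** *If $\sigma<\infty$, there is $\psi\in S$ with $h(c)\le\sigma\psi(c)$ for all $c\in C$.*

**Proof.** Let $M=\operatorname{co}\{c\in C:h(c)=1\}$, and let $d=\sum t_ic_i$ be such a convex combination. If $r>h(d)$, then $\sum(t_i/r)c_i\le e$, whence $1/r\le\sigma$. So $h\ge1/\sigma$ on $M$, and $M$ misses the open convex set $\sigma^{-1}e-\operatorname{int}C$.

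Separate the two sets by a nonzero functional $\psi$ that is larger on $M$. It is nonnegative on $C$, so we may normalize it by $\psi(e)=1$. Then $\psi\ge1/\sigma$ on $M$, and the claim follows by homogeneity. ∎

Conversely, an inequality $h\le s\psi$ on $C$ with $\psi\in S$ gives $\sigma\le s$. Hence, for a pointed cone, $\sigma<\infty$ means that $C$ has an order bounded base.

The condition $\alpha<\infty$ is a uniform version of the anti-lattice property, as the next lemma shows. For the description of anti-lattices by disjoint positive elements, see [7].

**Lemma 3.3.** *Let $Y$ be finite-dimensional and $C$ pointed. Then $\sigma<\infty$, and the following are equivalent:*

(a) *$\alpha=\infty$;*

(b) *there are $a,b\in C\setminus\{0\}$ such that every $\varphi\in\operatorname{ext}S$ vanishes at $a$ or at $b$;*

(c) *$Y$ is not an anti-lattice.*

**Proof.** The cone has a compact base, so $\sigma<\infty$.

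Under (a), Lemma 3.1 and a normalization give $a_n,b_n$ in the compact set $\{c\in C:h(c)=1\}$ such that $\min\{\varphi(a_n),\varphi(b_n)\}\le1/n$ for all $\varphi\in\operatorname{ext}S$. A limit pair satisfies (b).

Under (b), Lemma 3.1 gives $\inf\{a,b\}=0$. Since $a,b\ne0$, they are incomparable, and (c) follows.

Finally, if incomparable elements $a,b$ have an infimum $c$, then $a-c$ and $b-c$ are nonzero elements of $C$ with infimum $0$. Their large multiples show that $\alpha=\infty$. ∎

We turn to the convexity inherited by the scalarization. For a $C$-quasiconcave multifunction $G:X\to2^C$ on a convex set, $t>0$ and $\varphi\in\operatorname{ext}S$, put
$$A_t=\{x:h(b)>t\text{ for some }b\in G(x)\}=\{x:G(x)\not\subset te-C\},$$
$$A_t(\varphi)=\{x:\varphi(b)>t\text{ for some }b\in G(x)\}\subset A_t .$$

**Lemma 3.4.** (a) *Each set $A_t(\varphi)$ is convex.*

(b) *If $\alpha<\infty$, every convex combination of at most $2^k$ points of $A_{\alpha^kt}$ belongs to $A_t$.*

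**Proof.** Part (a) is known [2, 3]; we recall the argument. Let $a\in G(x_1)$ and $b\in G(x_2)$ satisfy $\varphi(a),\varphi(b)>t$. By Lemma 3.1 they have a common lower bound $z$ with $\varphi(z)>t$. Then $G(x)$ meets $z+C$ for every $x\in[x_1,x_2]$.

For (b), let $a\in G(x_1)$ and $b\in G(x_2)$ satisfy $h(a),h(b)>\alpha t$. The definition of $\alpha$, applied to $a/t$ and $b/t$, and Lemma 3.1 give $\varphi\in\operatorname{ext}S$ with $\varphi(a),\varphi(b)>t$. By (a), $[x_1,x_2]\subset A_t$. This is the case $k=1$. The general case follows by induction, splitting the points into two groups of at most $2^{k-1}$. ∎

**Proposition 3.1.** *If $\sigma$ and $\alpha$ are finite, then $\operatorname{co}A_{Lt}\subset A_t$ for every $t>0$.*

**Proof.** Put $k=\lceil\log_2(10\sigma)\rceil$ and $R=2\sigma\alpha^k$, so that $L=R^2$. By Theorem 2.2 it suffices to prove that $A_{Rt}\prec A_t$ for every $t>0$.

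Let $x_1,\dots,x_N$ be distinct points of $A_{Rt}$, and choose $b_i\in G(x_i)$ with $h(b_i)>Rt$. Put $s=\alpha^kt$. The functional of Lemma 3.2 satisfies
$$\psi(b_i)\ge\frac{h(b_i)}\sigma>\frac{h(b_i)}{2\sigma}+s\qquad(i=1,\dots,N).$$
By the Krein–Milman theorem, some convex combination of extreme points of $S$ satisfies the same strict inequalities. In other words, there is a random element $\varphi$ of $\operatorname{ext}S$, with finitely many values, such that
$$\frac{h(b_i)}{2\sigma}+s<\mathbf E\varphi(b_i)\le s+h(b_i)\Pr\{\varphi(b_i)>s\}.$$
Hence $\Pr\{\varphi(b_i)>s\}\ge1/(2\sigma)$ for every $i$.

Take independent copies $\varphi_1,\dots,\varphi_{2^k}$ of $\varphi$, and let $V$ consist of those $x_i$ for which $\varphi_j(b_i)>s$ for some $j$. Then
$$\Pr\{x_i\notin V\}\le\Big(1-\frac1{2\sigma}\Big)^{2^k}\le\exp(-5)<\varepsilon .$$
Moreover, $V$ is covered by the $2^k$ convex sets $A_s(\varphi_j)$. So every point of $\operatorname{co}V$ is a convex combination of at most $2^k$ points of $A_s$. By Lemma 3.4(b), $\operatorname{co}V\subset A_t$. ∎

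## 4. Set-valued Fan's inequalities in strong form.

We state the existence theorem with two multifunctions and a variable cone, as in [5]. The order of the variables is that of (1.1).

**Theorem 4.1.** *Let $X$ be a nonempty compact convex set, $F:X\times X\to2^Y$ a multifunction, and $\lambda<\infty$. Assume that*

(i) *for every $y\in X$, $C(y)\ne Y$ is a closed convex cone, $e(y)\in\operatorname{int}C(y)$, and $L(C(y),e(y))\le\lambda$;*

(ii) *for every $x\in X$, the set $\{y:F(x,y)\subset\lambda e(y)-C(y)\}$ is closed;*

(iii) *there is a multifunction $G:X\times X\to2^Y$ such that, for all $x,y\in X$,*

- (a) *$G(y,y)\subset e(y)-C(y)$,*
- (b) *$F(x,y)\subset G(x,y)-C(y)$,*
- (c) *$G(\cdot,y)$ is $C(y)$-quasiconcave and its values lie in $C(y)$.*

*Then the set*
$$\{y\in X:F(x,y)\subset\lambda e(y)-C(y)\text{ for all }x\in X\}$$
*is nonempty and compact.*

**Proof.** Put $T(y)=\{x:F(x,y)\not\subset\lambda e(y)-C(y)\}$. Fix $y$ and form the sets $A_t$ for $G(\cdot,y)$, $C(y)$ and $e(y)$. By (b), $T(y)\subset A_\lambda$. By (i), (c) and Proposition 3.1, $\operatorname{co}T(y)\subset A_1$. By (a), $y\notin A_1$. In view of (ii), Theorem 2.1 applies. ∎

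**Remark 4.1.** Condition (ii) holds if $C$ and $e$ are constant and $F(x,\cdot)$ is $C$-lower semicontinuous. Indeed, $U=Y\setminus(\lambda e-C)$ is open and $U+C=U$. It also holds if $C$ has a closed graph, $e$ is continuous and $F(x,\cdot)$ is lower semicontinuous, because $\{(y,b):\lambda e(y)-b\notin C(y)\}$ is then open.

In the remaining theorems $C$ and $e$ are fixed. Both invariants are obstructions, even for continuous single-valued maps.

**Theorem 4.2.** *Let $0<\lambda<\max\{\sigma,\alpha\}$. There are a finite-dimensional simplex $X$ and a continuous map $f:X\times X\to C$, $C$-quasiconcave in its first variable, such that $f(x,x)\le e$ for all $x$, but no $y$ satisfies $f(x,y)\le\lambda e$ for all $x$. If $\lambda<\sigma$, then $f$ can be chosen affine in its first variable.*

**Proof.** Suppose that $\lambda<\sigma$. Choose $c_1,\dots,c_N\in C$ with $h(c_i)>0$, $\sum c_i\le e$ and $s:=\sum h(c_i)>\lambda$. Put $t_i=h(c_i)/s$. On the standard simplex in $\mathbf R^N$ define
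$$f(x,y)=\sum_{i=1}^N\frac{x_i}{\max\{y_i,t_i\}}\,c_i .$$
Then $f(x,x)\le\sum c_i\le e$. Every $y$ has a coordinate $y_i\le t_i$. If $x$ is the $i$-th vertex, then $h(f(x,y))=h(c_i)/t_i=s>\lambda$.

Suppose that $\lambda<\alpha$. By Lemma 3.1 there are $a,b\in C$ with $h(a),h(b)>\lambda$ and
$$\min\{\varphi(a),\varphi(b)\}\le1\quad\text{for all }\varphi\in\operatorname{ext}S. \tag{4.1}$$
Let $p_{a,b}:\mathbf R\to C$ be equal to $a$ on $(-\infty,-\frac12]$, to $e$ at $0$ and to $b$ on $[\frac12,\infty)$, and affine on the two intervals in between. By (4.1), the middle one of the values $\varphi(a),1,\varphi(b)$ is at least the minimum of the other two. So $\varphi\circ p_{a,b}$ is quasiconcave for every $\varphi\in\operatorname{ext}S$, and $p_{a,b}$ is $C$-quasiconcave by (3.1).

On $X=[0,1]$ put $f(x,y)=p_{a,b}(x-y)$. Then $f(x,x)=e$, while $f(0,y)=a$ for $y\ge\frac12$ and $f(1,y)=b$ for $y\le\frac12$. ∎

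We can now give the characterization. Statement (d) is a strong form of Sion's minimax theorem. Statement (e) needs no lower bound on $f$: it says that at $y^*$ a small loss in every criterion can be traded only for a small gain.

**Theorem 4.3.** *The following are equivalent, where $X$ and $X'$ range over nonempty compact convex sets.*

(a) *$\sigma<\infty$ and $\alpha<\infty$.*

(b) *$(\mathrm F_\lambda)$ holds for some $\lambda>0$.*

(c) *For some $\lambda>0$, $(\mathrm F_\lambda)$ holds for all continuous single-valued maps on finite-dimensional simplices.*

(d) *There is $\lambda>0$ with the following property. Let $f:X\times X'\to C$ be separately continuous, $C$-quasiconcave in $x$ and $C$-quasiconvex in $y$. If for every $x$ there is $y$ with $f(x,y)\le e$, then there is $y^*$ with $f(x,y^*)\le\lambda e$ for all $x$.*

(e) *There is $\lambda>0$ with the following property. Let $f:X\times X\to Y$ be $C$-quasiconcave in $x$ and $C$-lower semicontinuous in $y$, with $f(x,x)\le0$ for all $x$. Then for every $\eta>0$ there is $y^*$ such that, for all $x$,*
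$$f(x,y^*)\in-\eta e+\operatorname{int}C\ \Longrightarrow\ f(x,y^*)\le\lambda\eta e .$$

*Under* (a) *one may take $\lambda=L$ throughout. If $Y$ is finite-dimensional and $C$ is pointed, these statements hold if and only if $Y$ is an anti-lattice.*

**Proof.** Theorem 4.1 with $G=F$ and Remark 4.1 give (a)⇒(b). The implication (b)⇒(c) is trivial, and Theorem 4.2 gives (c)⇒(a). The finite-dimensional assertion follows from Lemma 3.3.

(a)⇒(d). Fix $t>1$ and define, on $X\times X'$,
$$T(x,y)=\{x':h(f(x',y))>Lt\}\times\{y':h(f(x,y'))<t\}.$$
Separate continuity gives the openness required in Theorem 2.1. The second factor is nonempty by hypothesis and convex by $C$-quasiconvexity. If $(x,y)\in\operatorname{co}T(x,y)$, then $h(f(x,y))>t$ by Proposition 3.1, while $h(f(x,y))<t$ by the convexity of the second factor. This is impossible.

Hence some $T(x,y)$ is empty, which means that the compact set $\{y:\sup_xh(f(x,y))\le Lt\}$ is nonempty. These sets decrease as $t\downarrow1$, and any common point serves as $y^*$.

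(d)⇒(a). Let $a,b\in C$ satisfy (4.1). On $[-\frac12,\frac12]\times[0,1]$ put
$$f(x,y)=p_{(1-y)a,\,yb}(x).$$
The pair $(1-y)a,\ yb$ still satisfies (4.1), so $f$ is $C$-quasiconcave in $x$. It is affine in $y$. Also $f(x,1)\le e$ for $x\le0$, and $f(x,0)\le e$ for $x\ge0$. By (d), some $y^*$ satisfies $(1-y^*)h(a)\le\lambda$ and $y^*h(b)\le\lambda$. Therefore $\alpha\le2\lambda$.

Next let $c_1,\dots,c_N\in C$ satisfy $h(c_i)>0$ and $\sum c_i\le e$. Put $s=\sum h(c_i)$ and $t_i=h(c_i)/s$. Let $X$ be the standard simplex and
$$X'=\Big\{y\in[0,1]^N:\sum t_iy_i\ge\tfrac12\Big\},\qquad f(x,y)=\sum_{i=1}^N\frac{x_iy_i}{2t_i}\,c_i .$$
Given $x$, take $y_i=1$ if $x_i\le2t_i$ and $y_i=0$ otherwise. Then $y\in X'$ and $f(x,y)\le e$. The point $y^*$ given by (d) has a coordinate at least $\frac12$. Evaluation at the corresponding vertex of $X$ gives $s/4\le\lambda$. Therefore $\sigma\le4\lambda$.

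(a)⇒(e). Put $g=e+f/\eta$ and $U=\{z\in\operatorname{int}C:h(z)>L\}$, and let $T(y)=\{x:g(x,y)\in U\}$. The set $U$ is open and $U+C=U$, so each set $\{y:x\in T(y)\}$ is open.

The set $\{x:g(x,y)\ge0\}$ is convex and contains $T(y)$. Proposition 3.1, applied to $g(\cdot,y)$ on this set, shows that $h(g(x,y))>1$ for $x\in\operatorname{co}T(y)$. Since $g(y,y)\le e$, we have $y\notin\operatorname{co}T(y)$. Theorem 2.1 gives (e), even with $\lambda=L-1$.

(e)⇒(c). For $f$ as in (c), apply (e) to $f-e$ with $\eta=2$. The premise of the implication holds for every $x$, so $f(x,y^*)\le(2\lambda+1)e$. ∎

Under natural quasiconcavity the invariant $\alpha$ plays no role. The best constant can then be found for both strong set relations of [5].

**Theorem 4.4.** *Let $\sigma<\infty$, let $X$ be nonempty, compact and convex, and let $F:X\times X\to2^C$.*

(a) *Suppose that $F$ is type-(iii) naturally quasiconcave in $x$ and $C$-lower semicontinuous in $y$, and that $F(x,x)\subset e-C$ for all $x$. Then some $y^*$ satisfies $F(x,y^*)\subset\sigma e-C$ for all $x$.*

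(b) *Suppose that $F$ is type-(v) naturally quasiconcave in $x$ and upper semicontinuous in $y$, and that $F(x,x)\cap(e-C)\ne\emptyset$ for all $x$. Then some $y^*$ satisfies $F(x,y^*)\cap(\sigma e-C)\ne\emptyset$ for all $x$.*

*In neither statement can $\sigma$ be replaced by a smaller number.*

**Proof.** Let $T(y)$ be the set of $x$ violating the required relation. The semicontinuity assumptions make each set $\{y:x\in T(y)\}$ open. With $\psi$ from Lemma 3.2, $T(y)$ is contained in
$$\{x:\psi(b)>1\text{ for some }b\in F(x,y)\}\quad\text{in case (a)},$$
$$\{x:\psi(b)>1\text{ for every }b\in F(x,y)\}\quad\text{in case (b)}.$$
In each case this set is convex by Definition 3.2, and it does not contain $y$. Now apply Theorem 2.1. Sharpness follows from the affine example in Theorem 4.2. ∎

**Remark 4.2.** A factor of at least $2$ is unavoidable unless $C$ is a half-space. Indeed, otherwise $S$ has more than one point, so there is $z\in Y$ with $\{\varphi(z):\varphi\in S\}=[0,1]$. The decomposition $e=z+(e-z)$ then gives $\sigma\ge2$.

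**Example 4.1 (lattices and polygons).** A vector lattice of dimension at least two contains disjoint nonzero positive elements, so $\alpha=\infty$. For the cone over a convex $m$-gon, $\operatorname{ext}S$ corresponds to the edges. Two points can meet all the edges exactly when $m\le4$. By Lemma 3.3, the statements of Theorem 4.3 hold exactly when $m\ge5$.

**Example 4.2 (matrices).** Let $C$ be the cone of positive semidefinite real symmetric $n\times n$ matrices. By congruence we may take $e$ to be the identity. The inequality $h(c)\le\operatorname{tr}c$ on $C$ and the diagonal matrix units show that $\sigma=n$.

Let $g:X\to C$ be single-valued and $C$-quasiconcave. The functionals $z\mapsto\langle zv,v\rangle$ with $\|v\|=1$ are extreme in $S$, so each function $\langle g(\cdot)v,v\rangle$ is quasiconcave by Lemma 3.4(a). Yuan's lemma [14] says that if the maximum of two quadratic forms is everywhere nonnegative, then some convex combination of them is positive semidefinite. Applied to $g(x)-g(x_1)$ and $g(x)-g(x_2)$ for $x\in[x_1,x_2]$, it shows that $g$ is naturally quasiconcave. By Theorem 4.4, the best constant in $(\mathrm F_\lambda)$ for single-valued maps is exactly $n$.

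**Example 4.3 (infinite dimensions).** Let $E$ be a Banach space of dimension at least two with strictly convex dual, for instance $L^p[0,1]$ with $1<p<\infty$. Put $C=\{(t,z)\in\mathbf R\times E:\|z\|\le t\}$ and $e=(1,0)$. Then $h(t,z)=t+\|z\|\le2t$ on $C$, so $\sigma=2$.

The set $\operatorname{ext}S$ corresponds to the unit sphere of $E^*$. For any two vectors of $E$, some unit functional is nonnegative on both, so Lemma 3.1 gives $\alpha\le2$. Thus Theorem 4.3 applies with an absolute constant.

In contrast, the bounded self-adjoint operators on an infinite-dimensional Hilbert space form an anti-lattice [6], but mutually orthogonal projections give $\sigma=\infty$. Hence the anti-lattice property alone does not suffice in infinite dimensions.

## 5. Conclusions.

For closed convex cones with nonempty interior, compact convex domains and maps with values in the cone, we have obtained, under the stated semicontinuity assumptions:

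(i) a necessary and sufficient condition on the cone for the strong form of Fan's inequality to hold up to a constant under $C$-quasiconcavity;

(ii) lower and upper bounds for that constant which involve no dimension;

(iii) the same characterization for a strong form of Sion's minimax theorem;

(iv) the exact constant, for both strong set relations, under natural quasiconcavity.

These results complement Theorems 4.3 and 4.4 of [5], which lose no constant but need proper quasiconcavity. We do not claim that (1.2) is optimal, and the exact constant for a general cone under $C$-quasiconcavity remains open.
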